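\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Assumptions}[Theorem]{Assumptions}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Tc}{\mathcal T}
\newcommand{\Ec}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}

\title{Mean-Field Forward-Backward SDEs with Jumps\\
and the Sharp Cost of a Capacity Constraint in Storage}
\author{Claude}
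\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the monotone theory of mean-field forward-backward SDEs with jumps
does not extend to bounded state constraints, and we measure the failure. For
additive noise with bounded jumps of finite activity, a penalty of strength
$\Lambda$ makes the squared $L^2$ norm of the backward component grow like
$\Lambda^{2^{-N-1}}$, when the convex constraint set has room in its interior
for $N$ jumps from the initial point and has room nowhere for $N+1$. We then
consider the one-region linear-quadratic storage problem of Manai, Matoussi and
Salhi, with Ornstein--Uhlenbeck production whose shocks last a time $1/a$. If
the capacity lies strictly between $N$ and $N+1$ times the range of the shocks,
enforcing it adds a cost of exact order $a^{2^{-N}}$ as $a\to\infty$. For
truncated linear strategies, which include the truncations of the explicit
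solution, the best order is $a^{1/(N+1)}$. The added cost stays bounded without
jumps, and also with perfect forecasts if $N\ge2$.
\end{abstract}

\section{Introduction}

\paragraph{Mean-field forward-backward SDEs with jumps}
Hu and Peng \cite{HP} solved fully coupled forward-backward SDEs (FBSDEs in
short) on an arbitrary horizon under a monotonicity condition, which Hamad\`ene
\cite{Ham} and Peng and Wu \cite{PW} later weakened. Wu \cite{Wu} added a
Poisson noise. In the mean-field case, Chen, Djehiche and Hamad\`ene \cite{CDH}
combined monotonicity with a small Lipschitz constant in the law. Mean-field
systems with jumps were studied by Li and Min \cite{LM} and by Manai, Matoussi
and Salhi \cite{MMS}. Recently, Feng and Garry \cite{FG} allowed a dependence
on the law of the whole solution and an arbitrary jump activity.

These works use Lipschitz coefficients. A convex state constraint corresponds
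to a generator which is still monotone, but is only a limit of Lipschitz
penalties. It is therefore natural to ask whether monotonicity gives estimates
which survive this limit.

\paragraph{Storage and state constraints}
The question comes from the application in \cite{MMS}. Alasseur, Ben Taher and
Matoussi \cite{ABM} introduced a mean-field model of batteries in a smart grid,
and left out the constraint on the battery level in order to obtain explicit
solutions \cite[Remark 2.2]{ABM}. In \cite{MMS}, jumps are added to represent
unpredictable production, and the constraint $0\le S_t\le S_{\max}$ is part of
the model. However, it is not enforced in the FBSDE or in the explicit solution,
where the level only carries a quadratic cost.

With Brownian noise, a state constraint can be enforced at a finite quadratic
cost. This goes back to Lasry and Lions \cite{LL}; see Lise and Touzi \cite{LT}
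for a recent approach by singular backward SDEs. Lifshits and Setterqvist
\cite{LS} compared adapted and anticipating ways of following a Brownian path
within a band, and found that the long-run energies differ by a constant factor.
We borrow this comparison from them. In a discrete-time model of wireless
transmission, Li, Chen and Letaief \cite{LCL} showed that a service rule
depending on the queue length can give tails lighter than exponential at finite
average power. Our feedback is in the same spirit. To our knowledge, the rates
below and the corresponding lower bounds are new.

\paragraph{Contributions}
Throughout, the noise is additive and its jumps are bounded and of finite
activity. Let $H$ be the convex hull of $0$ and of the jump sizes. It is not
surprising that a drift cannot confine such a noise to a compact convex set $D$.
Our first purpose is to find how close it can come. If no translate of $(N+1)H$
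fits in $D$, then every process $X$ obtained by adding an adapted drift $-u$ to
the noise satisfies
\begin{equation}\label{eq:intro}
\Big(\E\int_0^T\operatorname{dist}(X_t,D)^2dt\Big)
\Big(1+\E\int_0^T|u_t|^2dt\Big)^{2^{N+1}-1}\ge \text{const}>0 .
\end{equation}
The exponent is optimal when $X_0+NH$ lies in the interior of $D$. Under these
two conditions, for strongly monotone mean-field FBSDEs with small interaction,
we deduce that a penalty of strength $\Lambda$ makes $\E\int_0^T|Y_t|^2dt$
explode at the exact rate $\Lambda^{2^{-N-1}}$ (Theorem \ref{th:fbsde}).

Our second purpose is to find how far the explicit solution of \cite{MMS} can be
improved once the capacity $c=S_{\max}$ is enforced. We take one region and an
Ornstein--Uhlenbeck production, in which each shock releases its energy in a
time $1/a$. Let $m>0$ be the length of $H$ for the effective noise
\eqref{eq:Meff}. As $a\to\infty$, the cost added by the constraint behaves as
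follows (Theorems \ref{th:ad} and \ref{th:lin}, Corollary \ref{cor:cap},
Proposition \ref{pr:for}).
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
Strategies & Order of the added cost & Capacity threshold\\[-3pt]
 & for $Nm<c<(N+1)m$ & for a bounded added cost\\ \hline
truncated linear & $a^{1/(N+1)}$ & $\sim m\log a/\log\log a$\\
all adapted & $a^{2^{-N}}$ & $\sim m\log_2\log a$\\
with perfect forecasts & bounded if $N\ge2$ & at most $2m$
\end{tabular}
\end{center}
Thus each additional $m$ units of capacity take a square root of the optimal
added cost. For $N\ge2$, truncating the explicit solution loses a power of $a$,
however its weights are tuned. Moreover, no fixed battery replaces a forecast.
Without jumps, any positive capacity gives a bounded added cost. When $c/m$ is
an integer, we only place the cost between the two neighbouring rates.

Section \ref{s:frame} fixes the notation. Section \ref{s:fbsde} proves
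\eqref{eq:intro}, its optimality and the result on FBSDEs. Section
\ref{s:storage} treats the storage problem. The Appendix checks that the
penalized systems are well posed.

\section{Framework: Notation and setting}\label{s:frame}

Fix $T>0$. Let $(\Omega,\Fc,\P)$ be the product of the canonical spaces of a
finite-dimensional Brownian motion $W$ and of a Poisson random measure $\pi$ on
$[0,T]\times E$ with intensity $dt\,\lambda(de)$. Here $E$ is a Borel subset of
a Euclidean space and $0<\lambda_0:=\lambda(E)<\infty$. We write $\tilde\pi$ for
the compensated measure and $(\Fc_t)$ for the augmented filtration. The noise is
\begin{equation}\label{eq:M}
M_t=\sigma W_t+\int_0^t\!\!\int_E\beta(e)\,\tilde\pi(ds,de),
\end{equation}
where $\sigma$ is a constant matrix, possibly zero, and $\beta:E\to\R^d$ is
bounded and measurable. We split it as $M=M^c+M^J$, where
$M^c_t=\sigma W_t-t\int\beta\,d\lambda$ and $M^J_t$ is the sum of the jumps up
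to time $t$. We use the following notation.
\begin{itemize}
\item $\Sigma$ is the support of the image of $\lambda$ under $\beta$,
$H=\operatorname{conv}(\Sigma\cup\{0\})$, and
$v=1+\operatorname{tr}(\sigma\sigma^\top)+\int|\beta|^2d\lambda$. For
$\delta>0$, the number
$\lambda_\delta=\inf_{z\in\Sigma}\lambda(|\beta-z|<\delta)$ is positive, since
$\Sigma$ is compact.
\item $\|u\|^2=\E\int_0^T|u_t|^2dt$, and $\Lc^2$ is the space of progressively
measurable processes with $\|u\|<\infty$. For any measurable $u$ with
$\|u\|<\infty$, we put
\[X^{x,u}_t=x+M_t-\int_0^tu_s\,ds .\]
\item $d_D$ and $\Pi_D$ are the distance to and the projection on a nonempty
closed convex set $D$, and $\B$ is the closed unit ball. Recall that $d_D^2$ is
convex and that its gradient $2(y-\Pi_Dy)$ is $2$-Lipschitz.
\item $\P_\chi$ is the law of $\chi$, and $\mathcal W_2$ is the Wasserstein
distance on laws with a finite second moment.
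\end{itemize}
The letter $C$ denotes positive constants which may change from line to line.
They never depend on the large parameters $\Lambda$ and $a$. The symbol $\asymp$
means that the ratio of the two sides lies between $1/C$ and $C$.

\section{The penalized system of mean-field FBSDEs with jumps}\label{s:fbsde}

Let $D\subset\R^d$ be compact and convex, $x\in\R^d$ and $\Lambda\ge1$. With
$\nu_s=\P_{(X_s,Y_s)}$, we study the system
\[
(\mathbf S_\Lambda)\quad\left\{
\begin{aligned}
X_t&=x+\int_0^tb_s(X_s,Y_s,\nu_s)\,ds+M_t,\\
Y_t&=g(X_T,\P_{X_T})+\int_t^T\big[f_s(X_s,Y_s,\nu_s)
      +\Lambda(X_s-\Pi_DX_s)\big]ds\\
&\qquad-\int_t^TZ_s\,dW_s-\int_t^T\!\!\int_EV_s(e)\,\tilde\pi(ds,de).
\end{aligned}\right.
\]
Solutions are adapted, with $Z,V$ predictable and
$\E\sup_t(|X_t|^2+|Y_t|^2)+\|Z\|^2+\int\|V(e)\|^2\lambda(de)<\infty$.

\begin{Assumptions}\label{as}
The $\R^d$-valued coefficients $b,f$ are progressively measurable and $g$ is
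$\Fc_T$-measurable. They are square integrable at the origin and the Dirac mass
at the origin. The following hold uniformly in the remaining arguments.
\begin{enumerate}
\item $b,f,g$ are Lipschitz in the space variables. For $\mathcal W_2$, the
$\R^{2d}$-valued map $(b,f)$ is $C^\nu$-Lipschitz and $g$ is
$C^\nu_g$-Lipschitz.
\item There are $k>C^\nu$ and $k'>C_g^\nu$ such that, for increments taken at a
fixed law,
\[
\Delta b\cdot\Delta y-\Delta f\cdot\Delta x\le-k(|\Delta x|^2+|\Delta y|^2),
\qquad \Delta g\cdot\Delta x\ge k'|\Delta x|^2 .
\]
\end{enumerate}
\end{Assumptions}

The penalty preserves these inequalities with the same constants, and
$(\mathbf S_\Lambda)$ has a unique solution for every $\Lambda$ (Proposition
\ref{pr:wp}). Its size will be determined by the integer $N\ge0$ in the
geometric condition
\[
(\mathbf G_N)\quad
\begin{cases}
(i)\ \ \text{no translate of $(N+1)H$ is contained in $D$},\\
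(ii)\ \ x+NH\subset\operatorname{int}D .
\end{cases}
\]

\subsection{A lower bound for all adapted drifts}

Let $X=X^{x,u}$ with $u\in\Lc^2$, and put $F(O,t)=\int_0^t\P(X_s\in O)\,ds$. The
key estimate says that a process which has jumped into a set either stays there
for a while or pays to leave.

\begin{Lemma}\label{le:step}
Let $\delta>0$. There are $h_0\in(0,1]$ and $C_0\ge1$, depending only on
$\delta$ and the noise, with the following property. Let $O,O'$ be closed sets
such that each $y\in O\setminus O'$ admits $z\in\Sigma$ with
$y+z+3\delta\B\subset O'$. Then, for $0<h\le h_0$ and $0\le t\le T-h$,
\[
F(O,t)\le C_0\big(h^{-1}F(O',t+h)+h\|u\|^2\big).
\]
\end{Lemma}

\begin{proof}
Let $\Omega_s$ be the event that $\pi$ has no atom in $(s,s+h]\times E$ and that
$|M^c_r-M^c_s|\le\delta$ for all $r\in[s,s+h]$. Choose $h_0$ so that
$\P(\Omega_s)\ge1/2$ for $h\le h_0$. Let $\mathcal N$ count the atoms $(\tau,e)$
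of $\pi$ such that $\tau\le t$, $X_{\tau-}+\beta(e)+2\delta\B\subset O'$, and
$\Omega_\tau$ occurs. The strong Markov property of $(W,\pi)$ at the successive
atoms and the compensation formula give
\[
\E\mathcal N\ge\tfrac12\lambda_\delta F(O\setminus O',t).
\]
The intervals $(\tau,\tau+h]$ attached to these atoms are disjoint. On each of
them, either $\int|u|\le\delta$, and then $X$ stays in $O'$, or
$\int|u|^2\ge\delta^2/h$. Hence
\[
\E\mathcal N\le h^{-1}F(O',t+h)+\delta^{-2}h\|u\|^2 .
\]
It remains to add $F(O\cap O',t)\le h^{-1}F(O',t+h)$.
\end{proof}

We iterate this estimate along the level sets of the $1$-Lipschitz functions
\[
\Psi_j(y)=\max_{z\in H}d_D(y+jz),\qquad j\ge0 .
\]
By convexity, the maximum is attained on $\Sigma\cup\{0\}$.

\begin{Proposition}\label{pr:low}
Let $\eps>0$. There is $C\ge1$, depending only on $\eps$, $T$ and the noise,
such that for every integer $n\ge0$, every compact convex $D$ with
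$\inf\Psi_{n+1}\ge(n+1)\eps$, every $x$ and every $u\in\Lc^2$,
\[
\E\int_0^{T/2}d_D(X^{x,u}_t)^2dt\ge\big(C(1+\|u\|^2)\big)^{-(2^{n+1}-1)} .
\]
\end{Proposition}

\begin{proof}
Put $\delta=\eps/4$ and $O_j=\{\Psi_j\ge(3j+1)\delta\}$. Then $O_{n+1}=\R^d$ and
$O_0=\{d_D\ge\delta\}$. Let $j\ge1$, $y\in O_j$, and let $z\in\Sigma\cup\{0\}$
attain $\Psi_j(y)$. Since $\Psi_{j-1}(y+z)\ge\Psi_j(y)$, we have
$y+z+3\delta\B\subset O_{j-1}$. If $y\notin O_{j-1}$, this forces $z\ne0$. So
Lemma \ref{le:step} applies to $(O_j,O_{j-1})$.

Let $U=C_1(1+\|u\|^2)$, $p_0=T/4$ and $r=p_0/(4C_0^2U)$. We fix $C_1\ge1$ so
large that $4C_0r\le\min(h_0,T/4)$ for all $u$; in particular $r\le1/2$. Define
\[
p_j=p_0r^{2^j-1},\qquad h_j=\frac{p_j}{2C_0U}=2C_0r^{2^j},\qquad
t_j=\frac T4+\sum_{i<j}h_i .
\]
Then $h_j\le h_0$ and $t_j\le T/2$ for all $j$. We claim that
$F(O_{n+1-j},t_j)\ge p_j$ for $0\le j\le n+1$. This is an equality for $j=0$. If
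it holds for some $j\le n$, Lemma \ref{le:step} yields
\[
F(O_{n-j},t_{j+1})\ge h_j\Big(\frac{p_j}{C_0}-h_jU\Big)
=\frac{p_j^2}{4C_0^2U}=p_{j+1}.
\]
Therefore $\E\int_0^{T/2}d_D(X_t)^2dt\ge\delta^2p_0r^{2^{n+1}-1}$. The factor
$\delta^2p_0$ can be absorbed in $C$, because $2^{n+1}-1\ge1$.
\end{proof}

Under $(\mathbf G_N)(i)$, the function $\Psi_{N+1}$ is continuous, positive and
tends to infinity at infinity. So the proposition applies with $n=N$, which
proves \eqref{eq:intro}. If $H\ne\{0\}$, condition $(i)$ holds for large $N$.
Hence no drift in $\Lc^2$ keeps $X$ in $D$.

\subsection{A matching feedback}

We surround the initial point by nested convex sets, each one jump wider than
the previous one, and we essentially square the gain from one set to the next.

\begin{Lemma}\label{le:feed}
Let $\delta_1,\dots,\delta_n$ and $w_0,\dots,w_n$ be positive numbers with
$vw_j\le\delta_j^2w_{j-1}^2$ for $1\le j\le n$. Put $I_0=\{x\}$ and
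$I_j=I_{j-1}+H+\delta_j\B$. Then the feedback
\[
u_t=\sum_{j=0}^nw_j\,(X_t-\Pi_{I_j}X_t),\qquad X=X^{x,u},
\]
satisfies $w_n^2\|d_{I_n}(X)\|^2\le\|u\|^2\le Tvw_0$.
\end{Lemma}

\begin{proof}
The feedback is Lipschitz, so $X$ is well defined and $u\in\Lc^2$. Write
$d_j=d_{I_j}$. For $i<j$ we have $I_i\subset I_j$, and therefore
$(y-\Pi_{I_j}y)\cdot(y-\Pi_{I_i}y)\ge d_j(y)^2\ge0$. It follows that
\begin{equation}\label{eq:cross}
|u_t|^2\ge\sum_{j=0}^nw_j^2d_j(X_t)^2,
\end{equation}
which gives the first inequality.

Let $\mathcal A$ be the generator of $M$,
\[
\mathcal A\phi(y)=\tfrac12\operatorname{tr}(\sigma\sigma^\top\nabla^2\phi(y))
+\int_E\big[\phi(y+\beta)-\phi(y)-\beta\cdot\nabla\phi(y)\big]d\lambda .
\]
Let $\phi_j$ be a mollification of $d_j^2$ with a small radius $\eta$. Its
Hessian lies between $0$ and $2\,\mathrm{Id}$, so $\mathcal A\phi_j\le v$. If
$j\ge1$ and $d_{j-1}(y)<\delta_j-\eta$, then $\phi_j$ vanishes near $y+H$ and
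$\mathcal A\phi_j(y)=0$. Thus
$\mathcal A\phi_j\le v\,d_{j-1}^2/(\delta_j-\eta)^2$ for $j\ge1$. We apply
It\^o's formula to $\sum_jw_j\phi_j(X_t)$, take expectations and let $\eta\to0$.
Since $d_j(x)=0$, we get
\[
0\le-2\|u\|^2+Tvw_0+\sum_{j=1}^n\frac{vw_j}{\delta_j^2}\|d_{j-1}(X)\|^2 .
\]
By the assumption and \eqref{eq:cross}, the last sum is at most $\|u\|^2$.
\end{proof}

\begin{Proposition}\label{pr:up}
Let $a\ge1$ and $0<\eps\le1$.
\begin{enumerate}
\item If $x+n(H+\eps\B)\subset D$ for an integer $n\ge0$, there is $u\in\Lc^2$
with
\[a^2\|d_D(X^{x,u})\|^2\le\|u\|^2\le Tv^2\eps^{-2}a^{2^{-n}} .\]
\item If $H=\{0\}$ and $x+\eps\B\subset D$, the same holds with the bound
$16Tv^2\eps^{-2}$ on the right.
\end{enumerate}
\end{Proposition}

\begin{proof}
In the first case take $\delta_j=\eps$ and $w_j=v\eps^{-2}a^{2^{j-n}}$. In the
second take $\delta_j=2^{-j}\eps$, $w_j=4^{j+2}v\eps^{-2}$ and $n$ large. In
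both cases $vw_j=\delta_j^2w_{j-1}^2$, $I_n\subset D$ and $w_n\ge a$, so Lemma
\ref{le:feed} gives the result.
\end{proof}

\subsection{The exact rate of explosion}

\begin{Theorem}\label{th:fbsde}
Let Assumptions \ref{as} hold and let $(X,Y,Z,V)$ solve $(\mathbf S_\Lambda)$.
Under $(\mathbf G_N)$, with $\theta=2^{-N-1}$, we have for $\Lambda\ge1$
\[
1+\|Y\|^2\asymp\Lambda^{\theta},\qquad \|d_D(X)\|^2\asymp\Lambda^{\theta-1}.
\]
If instead $H=\{0\}$ and $x\in\operatorname{int}D$, then
$\|Y\|^2+\Lambda\|d_D(X)\|^2$ is bounded in $\Lambda$.
\end{Theorem}

\begin{proof}
\textbf{Step 1: upper bounds.} Let $u$ be given by Proposition \ref{pr:up} with
$a=\sqrt\Lambda$ (and $n=N$ in the first case), and let $X'=X^{x,u}$. The
process $X-X'$ is absolutely continuous and starts from $0$. It\^o's formula for
$(X-X')\cdot Y$ gives, with the coefficients evaluated along the solution,
\begin{multline*}
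\E[X_T\cdot g]+\E\int_0^T(X\cdot f-Y\cdot b)\,dt
+\Lambda\,\E\int_0^T(X-X')\cdot(X-\Pi_DX)\,dt\\
=\E[X'_T\cdot g]+\E\int_0^T(u\cdot Y+X'\cdot f)\,dt .
\end{multline*}
Put $\varrho^2=\E|X_T|^2+\|X\|^2+\|Y\|^2$ and $k_0=\min(k-C^\nu,k'-C^\nu_g)>0$.
We compare the coefficients with their values at the origin, and then replace
the laws by the Dirac mass at the origin. By Assumptions \ref{as}, the first two
terms on the left add up to at least $k_0\varrho^2-C\varrho$. By convexity of
$d_D^2$, the third is at least $\frac\Lambda2(\|d_D(X)\|^2-\|d_D(X')\|^2)$. Since
$\sup_t\E|X'_t|^2\le C(1+\|u\|^2)$, the right-hand side is at most
$C(1+\|u\|)(1+\varrho)$. Young's inequality and $\Lambda\|d_D(X')\|^2\le\|u\|^2$
now give
\[
\varrho^2+\Lambda\|d_D(X)\|^2\le C(1+\|u\|^2).
\]
This is at most $C\Lambda^\theta$ under $(\mathbf G_N)$, and at most $C$ when
$H=\{0\}$.

\textbf{Step 2: lower bounds.} Assume $(\mathbf G_N)$. As $D$ is compact, Step 1
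gives $\|X\|\le C$. Hence $\|b\|^2\le C(1+\|Y\|^2)$. Since $X=X^{x,-b}$,
inequality \eqref{eq:intro} yields
\[
\|d_D(X)\|^2\,(1+\|Y\|^2)^{(1-\theta)/\theta}\ge1/C .
\]
Inserting the upper bound for either factor gives the lower bound for the other.
\end{proof}

\section{Application: Storage with a capacity constraint}\label{s:storage}

\subsection{Description of the model}

We consider the linear-quadratic model of \cite{ABM,MMS} with one region, so
$d=1$. The components of $W$ and the mark space $E$ are each divided into a
common part and an individual part. Let $(\Fc^0_t)$ be the filtration of the
common noise and $\bar\phi_t=\E[\phi_t|\Fc^0_T]$. For adapted $\phi$, this equals
$\E[\phi_t|\Fc^0_t]$.

\medskip\noindent\emph{Production.} Let $L,L^0$ be real martingales of the form
\eqref{eq:M}, with $L^0$ driven by the common noise only. Let $q,q^0$ be bounded
measurable deterministic functions. For $a\ge1$, the net productions of a node
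and of the rest of the world are
\[
Q_t=q_t+a\int_0^te^{-a(t-s)}dL_s,\qquad Q^0_t=q^0_t+a\int_0^te^{-a(t-s)}dL^0_s .
\]
A jump of $L$ is thus an amount of energy, released in a time of order $1/a$.
Large $a$ means that shocks are short compared with the time between them.

\medskip\noindent\emph{The control problem.} A strategy is a measurable process
$\alpha$ with $\|\alpha\|<\infty$, and it is called adapted if
$\alpha\in\Lc^2$. The battery level, measured from the initial charge, is
$S_t=\int_0^t\alpha_s\,ds$. The spot price is
$P_t=p_0+p_1(\bar\alpha_t-\bar Q_t-Q^0_t)$. Up to terms which do not depend on
$\alpha$, the cost of the planner is
\begin{multline*}
J(\alpha)=\E\int_0^T\Big[P_t(\alpha_t-Q_t-Q^0_t)+\frac K2(Q_t-\alpha_t)^2
+\frac{C_S}2\alpha_t^2+A_1S_t+\frac{A_2}2S_t^2\Big]dt\\
+\E\Big[\frac{B_2}2S_T^2-B_1S_T\Big].
\end{multline*}
We assume $K+C_S>0$ and $p_1,A_2,B_2\ge0$. These constants and $L,L^0,q,q^0$ do
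not depend on $a$. Let $J^*$ be the minimum of $J$ over $\Lc^2$. This is the
unconstrained problem for which \cite{ABM,MMS} give explicit solutions.

\begin{Definition}
A strategy has \emph{capacity} $c>0$ if there is a deterministic closed interval
$D\ni0$ of length $c$ such that almost surely $S_t\in D$ for all $t$. The
\emph{added cost} is
\[
\Ec(a,c)=\inf\{J(\alpha)-J^*:\ \alpha\in\Lc^2\text{ has capacity }c\}.
\]
\end{Definition}
Choosing the position of $D$ amounts to choosing the initial charge. Our lower
bounds therefore hold for every initial charge.

\subsection{Reformulation: A confinement problem}

From now on $M$ is the effective noise
\begin{equation}\label{eq:Meff}
M=\frac K{K+C_S}(L-\bar L)+\frac{(K+2p_1)\bar L+2p_1L^0}{K+C_S+2p_1}.
\end{equation}
It is again of the form \eqref{eq:M}, and $M=L$ if $C_S=0$ and $L^0=0$. We write
$H=[-m_-,m_+]$ and $m=m_-+m_+$. For a strategy $\alpha$, put
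\[
\zeta_t=\int_0^te^{-a(t-s)}dM_s,\qquad u=a\zeta-\alpha .
\]
We call $u$ the \emph{residual} of $\alpha$. Since $d\zeta=-a\zeta\,dt+dM$,
\begin{equation}\label{eq:SX}
S+\zeta=X^{0,u}.
\end{equation}

\begin{Lemma}\label{le:cost}
For every strategy, $C^{-1}\|u\|^2-C\le J(\alpha)-J^*\le C(1+\|u\|^2)$. In
particular, $1+J(\alpha)-J^*\asymp1+\|u\|^2$ for adapted strategies.
\end{Lemma}

\begin{proof}
Define $\xi$ from $(Q,Q^0)$ in the same way as $M$ is defined from $(L,L^0)$.
Then $\xi-a\zeta$ is a bounded deterministic function, independent of $a$. The
map $\phi\mapsto\bar\phi$ is an orthogonal projection. Completing the squares in
$\bar\alpha$ and in $\alpha-\bar\alpha$ gives
\[
J(\alpha)=J_0+\frac{K+C_S}2\|\alpha-\xi\|^2+p_1\|\bar\alpha-\bar\xi\|^2
+\Gamma(S),
\]
where $J_0$ does not depend on $\alpha$ and
\[
\Gamma(S)=\E\Big[\int_0^T\Big(A_1S_t+\frac{A_2}2S_t^2\Big)dt
+\frac{B_2}2S_T^2+(p_0-B_1)S_T\Big].
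\]
By \eqref{eq:SX} and $\E\zeta_t^2\le v/(2a)$, we have
$\sup_t\E S_t^2\le C(1+\|u\|^2)$. Thus
$-C(1+\|u\|)\le\Gamma(S)\le C(1+\|u\|^2)$. This proves the inequalities with
$J_0$ in place of $J^*$. As $u=0$ comes from an adapted strategy, they imply
$|J^*-J_0|\le C$. For the last assertion, note that $J\ge J^*$ on $\Lc^2$.
\end{proof}

The next lemma shows that the hard constraint on $S$ acts as a penalty of
strength $a^2$ on $S+\zeta$. We write
$\Tc\phi_t=a\int_0^te^{-a(t-s)}\phi_s\,ds$, so that $\|\Tc\phi\|\le\|\phi\|$.
Integration by parts gives
\begin{equation}\label{eq:T}
\frac d{dt}\Tc X^{0,w}=a(X^{0,w}-\Tc X^{0,w})=a\zeta-\Tc w .
\end{equation}

\begin{Lemma}\label{le:red}
Let $D\ni0$ be a closed interval of length $c$.
\begin{enumerate}
\item Let $\delta>0$, $D^\delta=D+[-\delta,\delta]$, $\ell=\log(1+c/\delta)$ and
$a\ge2\ell/T$. If an adapted strategy keeps $S$ in $D$, its residual satisfies
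\[
\E\int_0^{T/2}d_{D^\delta}(X^{0,u}_t)^2dt\le(1+\ell)^2a^{-2}\|u\|^2 .
\]
\item For every measurable $w$ with $\|w\|<\infty$, some strategy keeps $S$ in
$D$ and has $\|u\|\le\|w\|+2a\|d_D(X^{0,w})\|$. It is adapted if $w\in\Lc^2$.
\end{enumerate}
\end{Lemma}

\begin{proof}
1. Put $X=X^{0,u}$, $h=\ell/a$, $r=e^{-\ell}$ and $\E_t=\E[\,\cdot\,|\Fc_t]$. We
have $\E_t\zeta_{t+h}=r\zeta_t$ and $\E_tX_{t+h}=X_t-\E_t\int_t^{t+h}u_s\,ds$.
Together with \eqref{eq:SX}, this gives
\[
X_t=\Big[\E_tS_{t+h}+\frac r{1-r}(\E_tS_{t+h}-S_t)\Big]
+\frac1{1-r}\E_t\int_t^{t+h}u_s\,ds .
\]
The bracket belongs to $D^\delta$, because $r/(1-r)=\delta/c$. By the
Cauchy--Schwarz inequality and Fubini's theorem, the quantity to be estimated is
at most $h^2(1-r)^{-2}\|u\|^2$. Finally, $\ell/(1-e^{-\ell})\le1+\ell$.

2. Put $X=X^{0,w}$ and $S=\Tc(\Pi_DX)$. Each $S_t$ is an average of $0$ and of
points of $D$, so $S_t\in D$. With $\rho=X-\Pi_DX$, formula \eqref{eq:T} shows
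that the residual of $\alpha=\dot S$ is $\Tc w+a(\rho-\Tc\rho)$.
\end{proof}

\subsection{The cost of the constraint}

\begin{Theorem}\label{th:ad}
Let $0<\eps<m$. There is $C$ such that, for all $a\ge1$, $c>0$ and integers
$n\ge0$,
\begin{align*}
c\le(n+1)(m-\eps)\quad&\Longrightarrow\quad 1+\Ec(a,c)\ge C^{-1}a^{2^{-n}},\\
c\ge n(m+\eps)\quad&\Longrightarrow\quad 1+\Ec(a,c)\le C\,a^{2^{-n}}.
\end{align*}
In particular, $1+\Ec(a,c)\asymp a^{2^{-N}}$ for each fixed $c$ with
$Nm<c<(N+1)m$. If instead $m=0$, then $\Ec(a,c)$ is bounded in $a$ for each
$c>0$.
\end{Theorem}

\begin{proof}
Let $c\le(n+1)(m-\eps)$, and let an adapted strategy keep $S$ in an interval $D$
of length $c$. Put $\delta=\eps/4$ and $\ell=\log(1+c/\delta)$. The function
$\Psi_{n+1}$ of the set $D^\delta$ satisfies
\[
\Psi_{n+1}\ge\tfrac12\big((n+1)m-c-2\delta\big)\ge(n+1)\delta .
\]
If $a\ge2\ell/T$, Proposition \ref{pr:low} and the first part of Lemma
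\ref{le:red} give
\[
\big(C(1+\|u\|^2)\big)^{2^{n+1}}\ge a^2/(1+\ell)^2 .
\]
Since $1+\ell\le C(n+1)$, the number $(1+\ell)^{2^{-n}}$ is bounded uniformly in
$n$. Hence $1+\|u\|^2\ge a^{2^{-n}}/C$. If $a<2\ell/T$, this is also true,
because $a^{2^{-n}}\le C$. Lemma \ref{le:cost} gives the lower bound.

If $c\ge n(m+\eps)$, take $D\supset n(H+\frac\eps2\B)$ of length $c$. Let $w$ be
the drift given by the first part of Proposition \ref{pr:up}, with $x=0$ and
$\min(1,\eps/2)$ in place of $\eps$. The second part of Lemma \ref{le:red} and
Lemma \ref{le:cost} give the upper bound. If $m=0$, we take $D=[-c/2,c/2]$ and
use the second part of Proposition \ref{pr:up}.
\end{proof}

\begin{Remark}
Fix $D$ and restrict the nodes to adapted strategies which keep $S$ in $D$. The
first-order condition of a node facing the price $P$ is the variational
inequality for $J$ with $p_1/2$ in place of $p_1$; compare
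\cite[Proposition 3.3]{ABM}. So the mean-field Nash equilibrium is the
constrained minimizer of this functional. The excess of the functional over its
unconstrained minimum is comparable to the squared distance to the unconstrained
minimizer. Compute $H$ with $p_1/2$ and assume $(\mathbf G_N)$ with $x=0$. The
proof above then shows that the squared $\Lc^2$ distance between the constrained
and unconstrained equilibria has order $a^{2^{-N}}$ as $a\to\infty$.
\end{Remark}

\subsection{Truncation of the explicit solution}

The explicit optimal control and the explicit equilibrium are affine in
$(S,\bar S,Q,\bar Q,Q^0)$, with deterministic coefficients. Their battery levels
therefore respond additively to the jumps, whatever weights are used to compute
them. This is the only property needed for the lower bound.

\begin{Definition}
A \emph{linear schedule} is a process $R_t=\int_0^t\dot R_s\,ds$ with
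$\dot R\in\Lc^2$ such that, almost surely, for all $t$,
\[
R_t=G_t+\int_0^t\!\!\int_E\kappa(t,s,e)\,\pi(ds,de),
\]
where $G$ is a function of $W$ and $\kappa$ is deterministic and measurable. A
\emph{truncated linear strategy} of capacity $c$ is given by $S=\Pi_DR$, where
$R$ is a linear schedule and $D\ni0$ is a closed interval of length $c$. We
denote by $\Ec^{\rm lin}(a,c)$ the infimum of $J-J^*$ over these strategies.
\end{Definition}
Both $R$ and $D$ may depend on $a$ and $c$ in an arbitrary way.

\begin{Theorem}\label{th:lin}
Let $0<\eps<m$. The two implications of Theorem \ref{th:ad} hold for
$\Ec^{\rm lin}$, with $a^{2^{-n}}$ replaced by
\[
1+\frac{a^{1/(n+1)}}{n+1}
\]
and with $C$ independent of $a,c,n$. In particular,
$1+\Ec^{\rm lin}(a,c)\asymp a^{1/(N+1)}$ for each fixed $c$ with $Nm<c<(N+1)m$.
\end{Theorem}

\begin{proof}
Let first $c\le(n+1)(m-\eps)$. Consider a truncated linear strategy with
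residual $u$. Put $U=1+\|u\|^2$, $X=S+\zeta$, $\delta=\eps/12$ and
$\ell=\log(1+c/\delta)$. By Lemma \ref{le:cost}, the lower bound follows from
\begin{equation}\label{eq:goal}
a\le\big(C(n+1)U\big)^{n+1}.
\end{equation}
Since $1+\ell\le C(n+1)$, we may assume that $a\ge C_2(1+\ell)U$, for a constant
$C_2$ as large as we wish.

\textbf{Step 1: most single shocks are stored for a time of order $1/U$.} The
superscripts $\emptyset$ and $s,e$ indicate that $\pi$ has no atom, or the single
atom $(s,e)$. The resulting processes are functions of $W$. Put
\[
\Delta(s,e)=\int_0^T|u^{s,e}_r-u^\emptyset_r|^2dr .
\]
The empty configuration has probability $e^{-\lambda_0T}$, and the
configurations with one atom carry the measure
$e^{-\lambda_0T}ds\,\lambda(de)$. Hence
$\E\iint\Delta\,ds\,d\lambda\le C_1U$, with
$C_1=2(1+\lambda_0T)e^{\lambda_0T}$. The two scenarios agree before time $s$, so
\eqref{eq:SX} gives, for $t\ge s$,
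\begin{equation}\label{eq:one}
S^{s,e}_t-S^\emptyset_t=\beta(e)(1-e^{-a(t-s)})
-\int_s^t(u^{s,e}_r-u^\emptyset_r)\,dr .
\end{equation}

Let $h=\eta/U$, where $\eta=\min\{T/4,\ T\delta^2\lambda_\delta/(48C_1)\}$. Call
$(s,e)$ \emph{regular} if $\Delta(s,e)\le\delta^2/h$. Let $i_t$ be the
$ds\,\lambda(de)$ measure of the irregular points of $[t-h,t-h/2]\times E$. By
Markov's inequality and Fubini's theorem,
\[
\E\int_{T/4}^{T/3}i_t\,dt\le\frac h2\cdot\frac{C_1\eta}{\delta^2}
\le\frac{\lambda_\delta h}4\cdot\frac T{24}.
\]
Moreover $\E|\zeta^\emptyset_t|^2\le C/a$. If $C_2$ is large enough, we
therefore have $me^{-ah/2}\le\delta$, and the set of pairs $(W,t)$ such that
\begin{equation}\label{eq:good}
T/4\le t\le T/3,\qquad i_t\le\lambda_\delta h/4,\qquad
|\zeta^\emptyset_t|\le\delta
\end{equation}
has $\P\otimes dt$ measure at least $T/48$.

\textbf{Step 2: the responses to $n$ shocks add up.} Fix such a pair, outside a
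null set, and let $y=S^\emptyset_t=\Pi_DG_t$. The interval $y+(n+1)H$ is longer
than $D$ by at least $12(n+1)\delta$. So some endpoint $z$ of $H$ satisfies
$d_D(y+(n+1)z)\ge6(n+1)\delta$. As $y\in D$, we get $|z|\ge6\delta$, and hence
$z\in\Sigma$. By symmetry we suppose $z>0$.

Let $\mathcal R$ be the set of regular points with $s\in[t-h,t-h/2]$ and
$|\beta(e)-z|<\delta$. Its measure is at least $\lambda_\delta h/4$. For almost
every $(s,e)\in\mathcal R$, formula \eqref{eq:one} gives
\[
\Pi_D\big(G_t+\kappa(t,s,e)\big)\ge y+z-3\delta>y .
\]
Thus $y<\max D$, so that $G_t\le y$. The left-hand side exceeds $\min D$, so
that $\kappa(t,s,e)\ge(y-G_t)+z-3\delta$.

Suppose now that $\pi$ has exactly $n$ atoms, all in $\mathcal R$. Summing these
inequalities, we obtain
\[
S_t\ge\min\{\max D,\ y+n(z-3\delta)\}.
\]
The $n$ jumps are positive, so $\zeta_t\ge\zeta^\emptyset_t\ge-\delta$. It
follows that $X_t+z\ge\max D+5\delta$. Hence $X_t$ belongs to
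$O=\{y':\max_{z'\in\Sigma}d_D(y'+z')\ge5\delta\}$. Integrating over the pairs
\eqref{eq:good} yields
\begin{equation}\label{eq:Flow}
F(O,T/3)\ge\frac T{48}\,\frac{e^{-\lambda_0T}}{n!}
\Big(\frac{\lambda_\delta\eta}{4U}\Big)^n .
\end{equation}

\textbf{Step 3: one more shock.} We apply Lemma \ref{le:step} to $O$ and
$O'=\{d_D\ge2\delta\}$ with time step $1/a$, and then the first part of Lemma
\ref{le:red}. Both are allowed when $C_2$ is large. Since
$d_{D^\delta}\ge\delta$ on $O'$, we get
\[
F(O,T/3)\le C_0\big(aF(O',T/2)+U/a\big)\le C(1+\ell)^2U/a .
\]
Together with \eqref{eq:Flow}, this gives
$a\le C^{n+1}(1+\ell)^2\,n!\,U^{n+1}$, and \eqref{eq:goal} follows.

\textbf{Step 4: the upper bound.} Let $c\ge n(m+\eps)$. For $n=0$, the schedule
$R=0$ has $\|u\|^2\le aTv/2$. For $n\ge1$, take $D\supset n(H+\frac\eps2\B)$.
Let $\gamma\ge\gamma_0$, where $\gamma_0\ge1$ is a large constant, and put
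\[
w_t=\gamma\int_0^te^{-\gamma(t-s)}dM_s,\qquad
R_t=\Tc X^{0,w}_t=\int_0^t\varphi(t-s)\,dM_s .
\]
Here $X^{0,w}=w/\gamma$, and $\varphi(r)=a\int_0^re^{-a(r-s)-\gamma s}ds$
satisfies $0\le\varphi\le1$ and $\int_0^\infty\varphi=1/\gamma$. The process $R$
is a linear schedule. By \eqref{eq:T}, the residual of its truncation is almost
everywhere $\Tc w\,\one_{R\in D}+a\zeta\,\one_{R\notin D}$. Thus
\begin{equation}\label{eq:linup}
\|u\|^2\le\gamma Tv/2+a^2\int_0^T\E[\zeta_t^2\one_{R_t\notin D}]\,dt .
\end{equation}

Fix $t$ and let $\tau_i$ be the times of the atoms up to $t$. Put
$\Xi=\sum_i\varphi(t-\tau_i)$ and $\vartheta=\eps/(4m)$. Let $R^c,\zeta^c$ be the
parts of $R_t,\zeta_t$ driven by $M^c$. They are Gaussian and independent of
$\pi$. Since $R_t\in R^c+\Xi H$,
\[
\{R_t\notin D\}\subset\{|R^c|>n\eps/4\}\cup\{\Xi>n+\vartheta\}.
\]
We also have $|\zeta_t|\le|\zeta^c|+m\chi$, where $\chi=\sum_ie^{-a(t-\tau_i)}$,
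$\E|\zeta^c|^4\le C/a^2$ and $\E\chi^2\le C/a$.

The mean and the variance of $R^c$ are $O(1/\gamma)$. For $\gamma_0$ large, the
first event has probability at most $2e^{-n^2\gamma/C}$. By independence and the
Cauchy--Schwarz inequality, it contributes at most
$Ca^{-1}e^{-n^2\gamma/C}\le a^{-1}(C/(n\gamma))^n$ to the expectation in
\eqref{eq:linup}.

For the second event, sum the products
$\varphi(t-\tau_{i_1})\cdots\varphi(t-\tau_{i_n})$ over ordered $n$-tuples of
distinct atoms. By the Mecke formula \cite[Chapter 4]{LP}, this sum has mean
$(\lambda_0\int_0^t\varphi)^n\le(\lambda_0/\gamma)^n$. On
$\{\Xi>n-1+\vartheta\}$ it is at least
$\Xi(\Xi-1)\cdots(\Xi-n+1)\ge\vartheta(n-1)!$, because $\varphi\le1$. Hence
\[
p:=\P(\Xi>n-1+\vartheta)\le(C/(n\gamma))^n .
\]
By independence, $\E[|\zeta^c|^2\one_{\Xi>n+\vartheta}]\le Cp/a$. Next we expand
$\chi^2$ into diagonal and off-diagonal terms. Adding an atom increases $\Xi$ by
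at most $1$, so the Mecke formula gives
\[
\E[\chi^2\one_{\Xi>n+\vartheta}]\le\frac{\lambda_0}{2a}\,p
+\frac{\lambda_0^2}{a^2}.
\]
Altogether, $\|u\|^2\le C\gamma+a(C_3/(n\gamma))^n$ for some constant $C_3$. We
take $\gamma=\gamma_0+2C_3a^{1/(n+1)}/n$. The last term is then at most
$2^{-n}a^{1/(n+1)}$, and Lemma \ref{le:cost} concludes the proof.
\end{proof}

Since the constants do not depend on $n$, we can let the capacity grow with $a$.

\begin{Corollary}\label{cor:cap}
Let $m>0$ and $\mu>0$. As $a\to\infty$, each of the quantities
\[
\Ec\big(a,\mu\log_2\log a\big),\qquad
\Ec^{\rm lin}\Big(a,\mu\frac{\log a}{\log\log a}\Big)
\]
tends to infinity if $\mu<m$, and stays bounded if $\mu>m$.
\end{Corollary}

\begin{proof}
Let $c$ be the capacity under consideration. If $\mu<m$, choose $\eps$ with
$r:=(m-\eps)/\mu>1$, and take $n=\lfloor c/(m-\eps)\rfloor$. In the first case
$2^{-n}\log a\ge(\log a)^{1-1/r}\to\infty$. In the second,
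$a^{1/(n+1)}/(n+1)=(\log a)^{r-1+o(1)}\to\infty$. If $\mu>m$, choose $\eps<m$
with $r:=(m+\eps)/\mu<1$, and take $n=\lfloor c/(m+\eps)\rfloor$. The same two
expressions now tend to $0$.
\end{proof}

\subsection{Perfect forecasts}

We finally check that the explosion is due to the unpredictability of the jumps.

\begin{Proposition}\label{pr:for}
Let $c>2\max(m_-,m_+)$. For each $a\ge1$ there is a strategy of capacity $c$, in
general not adapted, such that $J(\alpha)-J^*\le C$.
\end{Proposition}

\begin{proof}
Put $m_*=\max(m_-,m_+)$. Let $\tau_1<\dots<\tau_n$ be the times of the atoms of
$\pi$, and let $z_i$ be the corresponding jumps of $M$. Set $\tau_0=0$ and
$\tau_{n+1}=T+1$. We spread each jump between its two neighbours:
\[
w^J=\sum_{i=1}^n\frac{z_i}{\tau_{i+1}-\tau_{i-1}}\,
\one_{(\tau_{i-1},\tau_{i+1})}.
\]
For $t\in[\tau_i,\tau_{i+1})\cap[0,T]$, only the jumps of rank $i$ and $i+1$,
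when they exist, contribute to $M^J_t-\int_0^tw^J_s\,ds$. Therefore
\[
\Big|M^J_t-\int_0^tw^J_s\,ds\Big|
\le m_*\frac{\tau_{i+1}-t}{\tau_{i+1}-\tau_i}
+m_*\frac{t-\tau_i}{\tau_{i+1}-\tau_i}=m_* .
\]
At most two terms of $w^J$ overlap, so
$\int_0^T|w^J|^2dt\le2m_*^2\sum_{i=1}^n(\tau_{i+1}-\tau_{i-1})^{-1}$. The last
term of this sum is at most $1$. For the others, continue the Poisson process
beyond $T$. The sum of the two gaps following $\tau_{i-1}$ is independent of
$\tau_{i-1}$, and its inverse has mean $\lambda_0$. Hence
\[
\|w^J\|^2\le2m_*^2\big(1+\lambda_0(1+\lambda_0T)\big).
\]

Let $\eps=\min(1,c/2-m_*)$. Let $w^W$ be the drift given by the second part of
Proposition \ref{pr:up} for the noise $\sigma W$, the initial point $0$ and the
set $[-\eps,\eps]$. For $w=w^W+w^J-\int\beta\,d\lambda$ and $D=[-c/2,c/2]$, we
obtain $\|w\|+a\|d_D(X^{0,w})\|\le C$. We conclude by Lemmas \ref{le:red} and
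\ref{le:cost}.
\end{proof}

\section{Appendix}

We include the standard argument for the well-posedness of
$(\mathbf S_\Lambda)$, in the spirit of \cite{CDH,MMS}. It uses the following
case of the theorem of Wu \cite{Wu}; see also \cite[Lemma 2.1]{LW}. If $b,f,g$
do not depend on the law and satisfy Assumptions \ref{as} with some $k,k'>0$,
then the system without penalty has a unique solution.

\begin{Proposition}\label{pr:wp}
Under Assumptions \ref{as}, the system $(\mathbf S_\Lambda)$ has a unique
solution for every $\Lambda\ge1$.
\end{Proposition}

\begin{proof}
Let $\Theta\in\Lc^2$ be $\R^{2d}$-valued and let $\chi\in L^2(\Fc_T;\R^d)$. We
freeze the laws at $\P_{\Theta_t}$ and $\P_\chi$. The penalty is Lipschitz and
monotone, so it can be included in $f$, and the frozen system has a unique
solution. Put $\Theta'=(X,Y)$ and $\chi'=X_T$. For two inputs, It\^o's formula
for $\Delta X\cdot\Delta Y$ gives
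\[
k\|\Delta\Theta'\|^2+k'\E|\Delta\chi'|^2
\le C^\nu\|\Delta\Theta'\|\,\|\Delta\Theta\|
+C^\nu_g\big(\E|\Delta\chi'|^2\,\E|\Delta\chi|^2\big)^{1/2}.
\]
Thus $(\Theta,\chi)\mapsto(\Theta',\chi')$ is a contraction for the norm
$(k\|\Theta\|^2+k'\E|\chi|^2)^{1/2}$, with ratio at most
$\max(C^\nu/k,C^\nu_g/k')<1$. Its fixed points correspond exactly to the
solutions of $(\mathbf S_\Lambda)$.
\end{proof}

\end{document}
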